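# How Many Coefficients Can One Pass Afford? The Memory Cost of Inference in High-dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online debiasing gives a root-$n$ confidence interval for one coefficient of an $s$-sparse generalized linear model with $O(p)$ storage. Repeating it for $q$ coefficients costs $O(pq)$. We determine how many coefficients can be handled in one pass with nearly linear memory, when $p$ exceeds a fixed power of $n$ and the inverse Hessian need not be sparse. Up to subpolynomial factors, the answer is all $p$ of them for $s\le n^{1/6}$, then $pn/s^6$ for $n^{1/6}<s\le n^{1/4}$, and only $n/s^2$ for $n^{1/4}<s<n^{1/2}$. For every $q\le p/\sqrt n$ we also find the least sufficient memory among budgets of at least $p$ bits: it is $p\{1+s^2\min(q,s^2)/n\}$, up to logarithms. The upper bounds come from an estimator that computes the score first and then learns the debiasing directions in tiles. The lower bounds hold for all one-pass algorithms, already in the linear model.

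## 1 Introduction

An online inference procedure must quantify uncertainty from a summary of the data it has seen. In high dimensions, the size of that summary decides whether the procedure can be run at all. The debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) gives root-$n$ intervals for all $p$ coefficients when $s\log p=o(\sqrt n)$, and this condition is essentially necessary (Cai and Guo, 2017). It uses the whole dataset. Renewable procedures replace the data by a $p\times p$ matrix (Luo et al., 2023; Gao et al., 2026; Ham et al., 2026).

Han et al. (2024a) reduced the storage to $O(p)$ in linear models. The adaptive debiased lasso (ADL) of Han et al. (2024b), our starting point, does so in generalized linear models. These bounds are for a single coefficient chosen in advance. Each further coefficient needs its own nodewise regression and its own $p$-dimensional summary. An analyst who wants to examine every covariate is therefore back at $O(p^2)$.

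The goal of this paper is to find out how much of this cost is unavoidable. Our contributions are a method and two lower bounds.

Methodologically, we show that $q$ coefficients can be treated with memory
$$\tilde O\Big(p+\frac{p\,s^2(q\wedge s^2)}{n}+s^3\sqrt{\frac{pq}{n}}\Big).\tag{1}$$
The score must be computed from nearly all the data, but a debiasing direction needs only about $s^2$ observations. This asymmetry is familiar from distributed inference (Jordan et al., 2019). If the score is computed first, each direction can be discarded as soon as it is learned, and different parts of the stream can serve different parts of the Hessian.

Theoretically, we prove that the second term in (1) is necessary. We also prove that the third term exceeds $p$ exactly when linear memory becomes insufficient, up to logarithms. Thus all coefficients fit in nearly linear memory up to $s\approx n^{1/6}$ and no further. At $s\approx n^{1/4}$ the number of affordable coefficients drops from $p/\sqrt n$ to $\sqrt n$. Near $s\approx\sqrt n$, nothing substantially improves on the cheaper of two options: paying $p$ per coefficient, or storing the data.

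**Table 1.** Space needed for inference on $q$ coefficients.

| Work | Model | Space | Lower bound |
|---|---|---|---|
| Offline debiased lasso | GLM | $O(np)$ | none |
| Luo et al. (2023) | GLM | $O(p^2)$ | none |
| Han et al. (2024a) | Linear | $O(pq)$ | none |
| Han et al. (2024b) | GLM | $O(pq)$ | none |
| This paper | GLM | (1) | Theorems 2 and 3 |

The closest earlier memory bounds concern $\ell_2$ estimation in sparse regression, where linear memory suffices (Steinhardt and Duchi, 2015), and detection of a planted correlation or other structure (Dagan and Shamir, 2018; Garg et al., 2026; Pensia et al., 2026). Dagan and Shamir also discuss the two devices behind our tiling: sharing time among pairs of coordinates, and storing a short window of data. Hardness of detection is not enough here. In our hard instances an algorithm can find many correlations, and we must show that it still cannot estimate their weighted sum. We do so by simulating it with a query algorithm.

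**Notation.** Write $L=\log p$ and $a\wedge b=\min(a,b)$. The symbol $\tilde O$ hides powers of $L$. The norm $\|\cdot\|$ is Euclidean, and $\mathcal S_\lambda$ is coordinatewise soft thresholding at level $\lambda$. Constants $c,C$ may change between lines, and $n$ is sufficiently large.

## 2 Methodology

Independent copies $(x_i,y_i)$, $i\le n$, of $(x,y)$ arrive one at a time, with
$$\mathbb P(y\mid x)\propto\exp\{y\,x^\top\beta-\Phi(x^\top\beta)\}.$$
The horizon $n$, a sparsity bound $s$, and a set $J$ of $q$ target coordinates are given. Put $H(b)=\mathbb E\,\ddot\Phi(x^\top b)xx^\top$ and $\Theta=H(\beta)^{-1}$. Fix a small constant $\eta$ and large constants $C_1,C_2$, and let $T=\lceil C_1\log n\rceil$.

### 2.1 Pilot estimator and score

Take $T$ batches of size $n_0=\lfloor n/(LT)\rfloor$, and set $\sigma_0=C_2\sqrt{L/n_0}$. Starting from $b=0$, update
$$b\leftarrow \mathcal S_{2\eta\sigma_0}(b-\eta\widehat\nabla),$$
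where $\widehat\nabla$ is the average of $x_i\{\dot\Phi(x_i^\top b)-y_i\}$ over the next batch. Call the result $\tilde\beta$. From the next $n_1=n-2\lceil n/L\rceil$ observations, compute the score
$$\hat r=n_1^{-1}\sum_i x_i\{y_i-\dot\Phi(x_i^\top\tilde\beta)\}.$$

### 2.2 Tiled debiasing directions

Set $W=\lceil s^2L^8\rceil$, $\sigma=C_2\sqrt{L/W}$ and $\lambda=L\sigma$. For a current direction $\gamma_j$, estimate the $k$th entry of $H(\tilde\beta)\gamma_j-e_j$ from a fresh window of $W$ observations:
$$\hat g_{jk}=W^{-1}\sum_i\ddot\Phi(x_i^\top\tilde\beta)(x_i^\top\gamma_j)\,x_{ik}-1\{k=j\}.\tag{2}$$
Starting from $\gamma_j=0$, perform $T$ proximal steps and then $T$ polishing steps:
$$\gamma_j\leftarrow\mathcal S_{\eta\lambda}(\gamma_j-\eta\hat g_j),\tag{3}$$
$$\gamma_j\leftarrow\gamma_j-\eta\,\mathcal S_{\lambda+(2t+1)\sigma}(\hat g_j),\qquad t=0,\dots,T-1.\tag{4}$$
Step (3) controls the variance. Step (4) makes the gradient small in sup-norm. Both keep $\gamma_j$ sparse even when $\Theta$ is dense.

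The computation is scheduled as follows. Let
$$B=\lfloor n/(3LTW)\rfloor,\qquad a_1=\max\{1,\lfloor\sqrt{Bq/p}\rfloor\},\qquad a_2=\lfloor B/a_1\rfloor .$$
Split $J$ into $a_1$ groups of size at most $q'=\lceil q/a_1\rceil$. Split the covariates into $a_2$ groups of size at most $p'=\lceil p/a_2\rceil$.

Process one group of targets at a time. In each iteration, spend one window on each group of covariates. To evaluate this tile of (2), either accumulate its $q'p'$ sums or store the $W(q'+p')$ factors, whichever is cheaper. Threshold each entry as it is produced.

### 2.3 Estimator and confidence interval

When a group is finished, use one more window to compute $\hat\nu_j^2$, the average of $\ddot\Phi(x_i^\top\tilde\beta)(x_i^\top\gamma_j)^2$. Store $\hat\nu_j$ and
$$\hat\beta_j=\tilde\beta_j+\gamma_j^\top\hat r,$$
and discard $\gamma_j$. The interval is $\hat\beta_j\pm z_{\alpha/2}\hat\nu_j/\sqrt{n_1}$. All windows together use $a_1(2Ta_2+1)W\le n/L$ observations.

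## 3 Theoretical properties

### 3.1 Asymptotic normality

Fix a sufficiently large constant $\kappa$.

**Assumption 1.** The vector $x$ is centered, $\|x\|_{\psi_2}\le\kappa$, and $\mathbb Exx^\top\succeq\kappa^{-1}I$.

**Assumption 2.** The fixed function $\ddot\Phi$ is positive, bounded by $\kappa$ and $\kappa$-Lipschitz.

**Assumption 3.** We have $\|\beta\|_0\le s$, $\|\beta\|\le\kappa$, and $s^2L^{11}\le n\le p$.

**Theorem 1.** *Under Assumptions 1–3, the procedure makes one pass and stores*
$$O\big(p+L^{18}ps^2(q\wedge s^2)/n+L^{13}s^3\sqrt{pq/n}\big)$$
*numbers of $O(L)$ bits each. Uniformly over the model class and $j\in J$,*
$$\sqrt{n_1}(\hat\beta_j-\beta_j)/\hat\nu_j\to N(0,1)\quad\text{in distribution}.$$
*With probability tending to one, $c\le\hat\nu_j^2\le\Theta_{jj}+o(1)$ for all $j\in J$. With $z_{\alpha/(2q)}$ in place of $z_{\alpha/2}$, the simultaneous coverage is at least $1-\alpha-o(1)$.*

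The variance is thus no larger than the usual offline variance $\Theta_{jj}$. Unlike the theory for the ADL, Theorem 1 needs neither sparsity nor an $\ell_1$-Lipschitz condition on the inverse Hessian. The procedure does use a known horizon. Restarting it at doubling times gives intervals throughout the stream, at a constant-factor cost in length.

### 3.2 Memory lower bounds

An *$M$-bit algorithm* keeps one of at most $2^M$ states between observations. Its updates may be arbitrary, time-dependent and randomized, and its estimates are functions of the final state.

Call it *$R$-accurate* if $\mathbb P(|\hat\beta_j-\beta_j|<R/\sqrt n)\ge2/3$ for every $j\in J$ and every linear model with $N(0,1)$ noise that satisfies Assumptions 1–3. Only one coordinate at a time has to be accurate. Valid root-$n$ intervals give such estimates through their midpoints.

Below, $M=mp$ with $m\ge1$, $R\ge1$, and $c_0,C_0>0$ are absolute constants.

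**Theorem 2.** *Let $p\ge n^{C_0}$. No $M$-bit algorithm is $R$-accurate if*
$$m\le \frac{c_0}{R^6L^5}\cdot\frac{s^2(q\wedge s^2)}{n}.$$
*This holds even if the design is known to be Gaussian.*

For $q\le p/\sqrt n$, the first two terms of (1) dominate the third. Theorems 1 and 2 then match up to logarithms, over all budgets $M\ge p$. A second obstruction appears for larger $q$.

**Theorem 3.** *Let $p\ge n^{C_0}$. No $M$-bit algorithm is $R$-accurate if*
$$s^6q\ge(mRL)^{C_0}\,np .$$

**Corollary 4.** *Let $s=\lceil n^a\rceil$ with $0<a<1/2$, $p\ge n^{C_0}$ and $L=n^{o(1)}$. Consider one-pass algorithms with $pn^{o(1)}$ bits and error $n^{-1/2+o(1)}$. The largest number of coefficients they can handle is, up to a factor $n^{o(1)}$,*
$$q^*=\begin{cases}p,&a\le1/6,\\ pn/s^6,&1/6<a\le1/4,\\ n/s^2,&1/4<a<1/2.\end{cases}$$

Indeed, (1) is $\tilde O(p)$ at $q=q^*$. If $q\ge q^*n^{\epsilon}$ for a fixed $\epsilon>0$, Theorem 3 applies in the middle range and Theorem 2 in the last.

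## 4 Conclusion

The sparsity that nearly linear memory can tolerate depends on the number of targets. It is $n^{1/2}$ for one coefficient, $n^{1/4}$ for any number between $\sqrt n$ and $p/\sqrt n$, and $n^{1/6}$ for all of them.

Three questions remain open. First, Theorem 3 locates the boundary of nearly linear memory, but does not match (1) for polynomially larger budgets when $q>p/\sqrt n$. Second, its hard design is sub-Gaussian rather than Gaussian. Third, both lower bounds need $p\ge n^{C_0}$, and we have not optimized $C_0$.

---

# Supplementary material

## S.1 Proof of Theorem 1

For $\|b\|\le2\kappa+1$, the eigenvalues of $H(b)$ lie in $[c,C]$. For the lower bound, restrict the expectation to $|x^\top b|\le C'$. By Cauchy–Schwarz, this retains half of $\mathbb E(v^\top x)^2$ for every $v$ when $C'$ is large. Also $\|H(b)-H(b')\|_{\rm op}\lesssim\|b-b'\|$. Choose $\eta$ so that $\|I-\eta H(b)\|_{\rm op}\le1-c$.

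Every gradient estimate averages fresh sub-exponential terms. By Bernstein's inequality, with probability $1-O(p^{-2})$, all sup-norm errors are at most $\sigma_0$ in Section 2.1 and at most $\sigma$ in Section 2.2. This holds as long as the iterates stay in a fixed ball, and the recursions below show that they do.

**Pilot.** Let $v$ be the exact gradient step from $b$, so that $\|v-\beta\|\le(1-c)\|b-\beta\|$. Off the support of $\beta$, the new coordinate has modulus at most $(|v_k|-\eta\sigma_0)_+$. On the support, it is within $3\eta\sigma_0$ of $v_k$. Hence
$$\|b^{\rm new}-\beta\|\le(1-c)\|b-\beta\|+3\eta\sigma_0\sqrt s,\qquad \|b^{\rm new}\|_0\le s+\|v-\beta\|^2/(\eta\sigma_0)^2 .$$
So $\Delta=\tilde\beta-\beta$ satisfies $\|\Delta\|\lesssim\sqrt{sL^3/n}$ and $\|\Delta\|_1\lesssim s\sqrt{L^3/n}$.

**Proximal steps.** Write $\tilde H=H(\tilde\beta)$ and $g(\gamma)=\tilde H\gamma-e_j$. Let $\gamma^\circ$ minimize $\frac12\gamma^\top\tilde H\gamma-e_j^\top\gamma+\lambda\|\gamma\|_1$. Optimality gives $\|g(\gamma^\circ)\|_\infty\le\lambda$ and $\gamma^{\circ\top}\tilde H\gamma^\circ\le e_j^\top\gamma^\circ$. By Cauchy–Schwarz,
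$$\gamma^{\circ\top}\tilde H\gamma^\circ\le(\tilde H^{-1})_{jj}.$$

Let $v=\gamma-\eta g(\gamma)$. The exact and noisy versions of (3) both vanish where $|v_k|\le\eta\lambda/2$. They therefore have $O(\lambda^{-2})$ nonzero entries and differ by at most $2\|v\|\sigma/\lambda$. The exact map is a contraction with fixed point $\gamma^\circ$. After $T$ steps, $\|\gamma-\gamma^\circ\|\lesssim1/L$.

**Polishing.** Note that $\|\mathcal S_\lambda(g)\|$ is the distance from $g$ to the cube $[-\lambda,\lambda]^p$. Let $g_t$ be the exact gradient before step $t$ of (4), and put
$$d_t=\|\mathcal S_{\lambda+2t\sigma}(g_t)\|,\qquad v_t=\mathcal S_{\lambda+(2t+1)\sigma}(\hat g_t).$$
Then $d_0\lesssim1/L$ and $\|v_t\|\le d_t$. Moreover,
$$g_{t+1}=(g_t-v_t)+(I-\eta\tilde H)v_t,\qquad\|g_t-v_t\|_\infty\le\lambda+(2t+2)\sigma .$$
Thus $d_{t+1}\le(1-c)d_t$. The final direction satisfies $\|g(\gamma_j)\|_\infty\lesssim\lambda$ and $\|\gamma_j-\gamma^\circ\|\lesssim1/L$. Each $v_t$ is supported where $|g_{tk}|>\lambda$, so every iterate has $O(T/\lambda^2)\le W$ nonzero entries.

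**Expansion.** Condition on the data used for the pilot and the directions. These are independent of the score data. Taylor's formula and Bernstein's inequality give, simultaneously in $j$,
$$\hat\beta_j-\beta_j=\frac1{n_1}\sum_i\gamma_j^\top x_i\{y_i-\dot\Phi(x_i^\top\beta)\}-g(\gamma_j)^\top\Delta+O\big(\|\Delta\|^2+\|\Delta\|\sqrt{L/n}\big).$$
The last two terms are $O(1/(L\sqrt n))$.

The summands are independent, centered and sub-exponential. Their variance is $\gamma_j^\top H(\beta)\gamma_j\le\Theta_{jj}+o(1)$. It is bounded below because $(\tilde H\gamma_j)_j\ge1/2$, and $\hat\nu_j^2$ estimates it within $O(L^{-2})$. Cramér's moderate deviation theorem gives normal tails with relative error $o(1)$ up to $C\sqrt L=o(n^{1/6})$. This proves both coverage claims.

**Storage.** The procedure holds $O(p+Wq'+(q'\wedge W)p')$ numbers. If $a_1=1$, then $q<4p/B$ and $W\le p/B$, so this is $O(p+(q\wedge W)p/B)$. Otherwise it is $O(p+W\sqrt{pq/B})$. Now use $B\gtrsim n/(s^2L^{10})$.

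With high probability, all stored numbers are polynomially bounded in $p$. Rounding them to multiples of $p^{-10}$ changes each computed average by $O(p^{-5})$, which the error bounds absorb. With a dyadic step size and dyadic thresholds on a grid of this precision, the updates are exact. The procedure aborts if its space bound is exceeded. ∎

## S.2 Simulation by a query algorithm

Notation is now reset. A quantity is *negligible* if it is at most $n^Cp^{-1/2}$ for an absolute constant $C$. Taking $C_0$ large makes it smaller than any required power of $1/n$. Fix the algorithm's random seed, and let $V_t$ be its state at time $t$. Put
$$\tau=(nL)^{-1/2},\qquad\rho=24R\sqrt L/s,\qquad\alpha=L^{-2}.$$

In both lower bounds, $x=(u,z)$, where $u$ holds the $q$ targets and $z$ holds $d=p-q\ge p/2$ other covariates. Each target is correlated, at strength about $\rho$, with about $D$ random covariates. Under the null, $\beta=0$. Under alternative $j$, each neighbor of $j$ is *marked* with probability $\varepsilon=s/(2D)$. Marked covariates get coefficients of order $\tau$, which conceal a coefficient $|\beta_j|\ge2R/\sqrt n$.

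This is the cancellation used by Cai and Guo (2017), with the unmarked neighbors added as decoys. Let $\mathcal E=\{|\hat\beta_j|<R/\sqrt n\}$. It suffices to find $j$ for which the probability of $\mathcal E$ drops by at most $1/4$ from the null to the alternative.

### S.2.1 Spread laws

A *configuration* is a vector $h\in(\{0\}\cup\mathcal A)^d$, where $|\mathcal A|\le p$. Its nonzero entries are *edges*, and $|h|$ counts them. Let $\mu_0$ be the product law that gives each symbol in $\mathcal A$ probability $\pi$, and put $\vartheta=100\pi$.

Call $\mu$ *spread* if $\mu(h)\le\vartheta\mu(h^-)$ whenever $h^-$ is $h$ with one edge deleted. The following facts are immediate.

- Each symbol has conditional probability at most $\vartheta$, given any other coordinates.
- Spreadness is preserved by mixing, marginalizing, conditioning on coordinates, and independent thinning.
- If $g$ is an independent thinning of $h$, then $h-g$ is spread given $g$.

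Suppose the transitions of $(V_t)$ depend on a configuration $a$. Under $P_0$, the coordinates of $a$ are independent, and each symbol has probability $\alpha\pi$. Let $P_1$ be the measure with density $\prod_{k:a_k\ne0}(1+\xi_{k,a_k})$ relative to $P_0$. Assume
$$\max|\xi_{k,o}|\le C\varepsilon=o(1),\quad \alpha\pi\sum_{k,o}\xi_{k,o}=o(1),\quad d(\pi|\mathcal A|)^2=o(1),\quad\pi d\ge L^2.\tag{S.1}$$
Then $P_1$ is within $o(1)$ in total variation of the product law with symbol probabilities $\alpha\pi(1+\xi_{k,o})$.

**Lemma S.1.** *For every law $\mu$ there is a map $h\mapsto h^*$ that only deletes edges, such that the law $\mu^*$ of $h^*$ is spread and*
$$\mathrm{KL}(\mu^*\|\mu_0)\le \mathrm{KL}(\mu\|\mu_0)-2\,\mathbb E(|h|-|h^*|).$$

*Proof.* While some $h$ has mass $x$ and some $h^-$ has mass $y<x/\vartheta$, move all the mass of $h$ to $h^-$. Since $\mu_0(h)\le2\pi\mu_0(h^-)$, the divergence changes by at most
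$$x\log\frac{x+y}x+y\log\frac{x+y}y+x\log(2\pi)\le x\log\frac{4e\pi}{\vartheta}\le-2x.$$
A configuration can be refilled only from a larger one. Downward induction on $|h|$ shows that the process terminates. ∎

### S.2.2 The auxiliary experiment

Draw *candidates* $h\sim\mu_0$, conditioned on $|h|\le2\pi d|\mathcal A|$. The excluded event has probability below $p^{-10}$. Label each edge *genuine* independently with probability $\alpha$, and let $a$ consist of the genuine edges.

We maintain a *record* and a configuration $r$ of reported edges, both initially empty. Write $g$ for the genuine part of the current $h$, so that $a=r+g$ always. Alternate the following operations until time $n$.

- **Clean-up.** Let $\mu$ be the law of $h$ given the record. If the map in Lemma S.1 deletes at most $p^{-3}$ edges on average, finish. Otherwise apply it and *inspect* the labels of the deleted edges. Add the genuine ones to $r$, append this report to the record, and repeat.
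- **Episode.** Run the chain with configuration $r+h$ for at least one step, until a stopping time whose rule is determined by the record. Append the outcome $O^h$, consisting of the stopping time and the final state.

Each clean-up has finite expected length, since every round deletes more than $p^{-3}$ edges on average. At the start of an episode, $\mu$ is within $p^{-3}$ of the spread law $\mu^*$. Given the entire history, the uninspected labels are independent and have their original law.

Call the episodes *$\varepsilon_0$-blind*, for some $\varepsilon_0\ge p^{-3}$, if
$$\big|\mathbb E_{h\sim\mu^*}\,f(h)\{\Psi(g,O^h)-\Psi(g,O^g)\}\big|\le\varepsilon_0\tag{S.2}$$
for every record and all $[0,1]$-valued $f,\Psi$. This is required for label probabilities $\alpha$ and also for label probabilities $\alpha(1+\xi)$.

**Proposition S.2.** *Suppose the episodes are $\varepsilon_0$-blind and $n\varepsilon_0=o(1)$. Let $N$ count the inspected edges, and let $N_\xi$ count those with $\xi\ne0$.*

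*(a) $\mathbb EN\le1+\mathbb E\sum_{\rm episodes}I(h;O^h\mid\text{record})$.*

*(b) For every event $\mathcal E$ determined by $V_n$,*
$$P_1(\mathcal E)\ge P_0(\mathcal E)-C(\alpha\varepsilon^2\,\mathbb EN_\xi)^{1/2}-o(1).$$

*(c) Suppose instead that each episode is run with $a$, and each clean-up's reports are drawn from their conditional law given $a$ and the record. The joint law of $a$ and the full record changes by $O(n\varepsilon_0)$ in total variation.*

*Proof.* (a) Use $\mathrm{KL}(\mu\|\mu_0)\ge0$ as a potential, in the spirit of Göös et al. (2017). It starts below one. An episode increases it on average by the stated mutual information.

A clean-up round that deletes $x>p^{-3}$ edges on average first decreases the potential by $2x$. Conditioning on the report then increases it by at most the entropy of the report. The report is a set of mean size $\alpha x$, so its entropy is at most $\alpha x\log\{ed|\mathcal A|/(\alpha x)\}\le x$. Summing proves (a).

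(c) Apply (S.2) with $f=1$ to each of the at most $n$ episodes.

(b) Run the experiment with the same rules, but with label probabilities $\alpha(1+\xi)$. The likelihood ratio $Y$ of the history is a product over the inspected labels. Each label with $\xi\neq0$ contributes divergence $O(\alpha\varepsilon^2)$. By Pinsker's inequality,
$$\mathbb E|Y_{\rm end}-1|\le C(\alpha\varepsilon^2\mathbb EN_\xi)^{1/2}.$$

Discard a run when $Y$ first exceeds 2. At the start of each episode, the surviving law of the record and $h$ is at most twice the original law. Let $\Psi$ be the probability of $\mathcal E$ when the chain is continued with $a$. An episode run with $a$ preserves the mean of $\Psi$. By (S.2), an episode run with $r+h$ changes it by $O(\varepsilon_0)$.

Consequently, with expectations on the right taken in the original auxiliary experiment,
$$P_1(\mathcal E)+o(1)\ge\mathbb E\big[Y_{\rm end}1_{\mathcal E}1\{\sup Y\le2\}\big]\ge\mathbb P(\mathcal E)-2\,\mathbb E|Y_{\rm end}-1|.$$
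The last step uses Doob's maximal inequality. By (c), $\mathbb P(\mathcal E)=P_0(\mathcal E)+o(1)$. ∎

## S.3 Proof of Theorem 2

Discard targets so that $q\le s^2$. Put $D=\rho^{-2}$ and $W=\lfloor(32L\rho^2)^{-1}\rfloor$. The hypotheses give $s^4\ge n$ and $s^2\ge R^6L^5$. Hence $\varepsilon=o(1)$ and $n^{1/7}\le W\le n$.

### S.3.1 The instance

Let $\mathcal A=\{1,\dots,q\}$ and $\alpha\pi=D/d$. With $u_0=0$, set
$$z_k=\rho u_{a_k}+w_k+\zeta_k .$$
Under the null, $u,w,\zeta,y$ are independent standard Gaussians. Under alternative $j$, add $\theta y$ to $\zeta$, where $\theta_k=\tau$ for the marked neighbors of $j$ and $\theta_k=0$ otherwise.

The regression of $y$ on $x$ is then
$$\sum_k\theta_k(z_k-\rho u_j)/(2+\|\theta\|^2),$$
with residual variance $2/(2+\|\theta\|^2)$. With probability tending to one, all degrees are at most $2D$ and the number of marks lies in $[s/4,s-1]$. On this event the design has eigenvalues in $[1/5,9]$, the coefficient vector is $s$-sparse, and $|\beta_j|\ge2R/\sqrt n$. Changing the residual variance to one costs $O(\sqrt n\|\theta\|^2)=o(1)$ in total variation.

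Condition on all $n$ values of $(u,\zeta,y)$. Regard $\zeta_k$ and $y$ as vectors in $\mathbb R^n$. The alternative has the form $P_1$, with
$$\xi_{k,j}=\varepsilon\{\exp(\tau\zeta_k^\top y-\tau^2\|y\|^2/2)-1\},$$
and $\xi_{k,o}=0$ for $o\ne j$. Given $y$, these variables are independent and centered under the null. Gaussian tails and Chebyshev's inequality show that (S.1) holds with probability tending to one.

Take consecutive blocks of $W$ observations as episodes. Within a block, write $u_j\in\mathbb R^W$ for the $j$th column of the matrix $U$ of target values. With probability tending to one, every block satisfies
$$\rho^2\|u_j\|^2\le1/(8L),\qquad\rho^2\|U\|_{\rm op}^2\le\lambda:=9\rho^2(W+q).$$
Given the record, the final state $V$ of the block is a function of the columns $Z_k=\rho u_{h_k}+w_k\in\mathbb R^W$.

Let $\ell^h$ be the likelihood ratio of $(Z_k)$ relative to standard Gaussian noise. For independent $h,h'$ from a spread law, $|\langle\ell^h,\ell^{h'}\rangle_{L^2}-1|\le e^\omega-1$, where $\omega$ is the overlap of their supports. Hence, for $0\le f\le1$,
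$$\|\mathbb E_hf(h)(\ell^h-1)\|_{L^2}^2\le\{1+(e-1)q^2\vartheta^2\}^d-1\le\varepsilon_0^2,\qquad\varepsilon_0:=2q\vartheta\sqrt d.\tag{S.3}$$
Apply this to $h-g$ given $g$. The episodes are $\varepsilon_0$-blind, and $\varepsilon_0$ is negligible.

### S.3.2 Information per episode

**Lemma S.3.** *If $h$ has a spread law, then $I(h;V)\le CL\vartheta(\lambda M+dq\varepsilon_0)$.*

This is a strong data processing inequality, of the kind used by Braverman et al. (2016).

*Proof.* Let $F_k=(h_{<k},Z_{<k})$. Since $h_k$ is independent of $Z_{<k}$ given $h_{<k}$,
$$I(h;V)\le\sum_kI(h_k;V\mid F_k).$$

Fix $k$ and $F_k$. Let $Q$ and $P_j$ be the laws of $V$ given $h_k=0$ and $h_k=j$. Let $Q_j$ be the law of $V$ when $h_k=0$ but $Z_k$ is shifted by $\rho u_j$. Set $P_j=Q_j$ if $h_k=j$ is impossible. Applying (S.3) to the later columns gives $\mathrm{TV}(P_j,Q_j)\le\varepsilon_0$.

Write $\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the inequality $\mathrm{KL}(P\|Q)\le(2+\log\|dP/dQ\|_\infty)\mathrm H^2(P,Q)$ of Birgé and Massart (1998). Bound the conditional information by the average divergence from $(1-q\vartheta)Q+\vartheta\sum_jP_j$. The triangle inequality and convexity of $\mathrm H^2$ then bound it by
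$$CL\vartheta\sum_j\mathrm H^2(P_j,Q)\le CL\vartheta\Big\{\sum_j\mathrm H^2(Q_j,Q)+q\varepsilon_0\Big\}.$$

Under $h_k=0$, we have $dQ_j/dQ=\mathbb E(\ell_j\mid V)$, where $\ell_j=\exp(\rho u_j^\top Z_k-\rho^2\|u_j\|^2/2)$. Put $\bar\ell_j=\ell_j\wedge e$. A Gaussian tail bound gives $\mathbb E(\ell_j-\bar\ell_j)\le1/p$. Therefore
$$\mathrm H^2(Q_j,Q)\le6/p+C\operatorname{Var}\mathbb E(\bar\ell_j\mid V).$$

The map $Z_k\mapsto(\bar\ell_j)_{j\le q}$ is $e\sqrt\lambda$-Lipschitz. Talagrand's (1996) inequality states that $\mathcal W_2^2(\nu,N(0,I))\le2\mathrm{KL}(\nu\|N(0,I))$. Applied to the law of $Z_k$ given $V$, it bounds the sum of these variances by $2e^2\lambda I(Z_k;V\mid F_k,h_k=0)$.

Finally, $\mathbb P(h_k=0\mid F_k)\ge1/2$ and $\sum_kI(h_k,Z_k;V\mid F_k)\le M$. Summing over $k$ proves the lemma. ∎

Passing from $\mu^*$ to $\mu$ changes the information by at most $1/p$, by continuity of entropy on finite alphabets. There are at most $2n/W$ episodes. The auxiliary experiment does not depend on $j$, and the counts $N_\xi$ for the $q$ alternatives sum to at most $N$.

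Since $\varepsilon^2D=144R^2L$, Proposition S.2(a) shows that for some $j$,
$$\alpha\varepsilon^2\mathbb EN_\xi\le CR^2L^2\,n\rho^2m\Big(\frac1q+\frac1W\Big)+o(1)\le C\frac{R^6L^5nm}{s^2q}+o(1)\le Cc_0+o(1).$$
Here we also average over the good values of the conditioned variables. For small $c_0$, Proposition S.2(b) completes the proof. ∎

## S.4 Proof of Theorem 3

We now use the fact that an algorithm must forget. The episodes for a target end only when the state holds much information about that target, and we show that this is rare.

Discard targets so that $q\le p/2$. Put
$$\chi=(mRL^{12})^{-1},\qquad D=\alpha\chi/\rho^2,\qquad W=\lfloor(\rho^2L^5)^{-1}\rfloor,\qquad\delta=n^{-7}.$$
The hypotheses give $(mRL)^{C_0}\lesssim s^4$ and $q\gtrsim p/n^2$. In particular, $\varepsilon=o(1)$ and $D,W\ge L^2$.

### S.4.1 The instance

Let $\mathcal A=\{\pm\rho\}$ and $\alpha\pi=D/(2d)$, so that $\vartheta=50\chi/(\rho^2d)$. Let $A$ have independent rows $a_1,\dots,a_q$, each distributed as under $P_0$.

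Draw independent $w,\zeta\sim N(0,I_d)$ and uniform signs $\zeta'_1,\dots,\zeta'_q$. Set $z=w+\zeta$. Let the $u_l\in\{\pm1\}$ be conditionally independent, with means
$$\psi_l(a_l)=(\zeta'_l+[a_l^\top w])/2,$$
where $[\cdot]$ clips to $[-1/2,1/2]$. For a configuration of squared norm at most $2\chi$, clipping has probability below $p^{-10}$. We absorb it into the negligible terms.

With probability tending to one, all row and column degrees are at most $2D$. Also $\|A\|_{\rm op}\le1$, by the matrix Bernstein inequality. Each linear form in $x$ is then a Lipschitz function of Gaussians plus conditionally independent bounded noise. The covariance of $x$ given $w$ is at least $I/2$. So Assumption 1 holds.

Under alternative $j$, let $\theta_k=\tau\operatorname{sign}(a_{jk})$ for marked neighbors and $\theta_k=0$ otherwise. Take the linear model with
$$\beta=(-be_j,\theta),\qquad b=\rho\tau s/4=6R/\sqrt n .$$

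We first move its effect onto $(\zeta,\zeta')$. Each of the following three replacements costs $o(1/n)$ per observation in squared Hellinger distance.

1. Replace the likelihood ratio $\exp\{yx^\top\beta-(x^\top\beta)^2/2\}$ by $\exp(yx^\top\beta)$, normalized given $y$. The cost is $O(\|\beta\|^4)$.
2. Integrate out $\zeta'$ and write $v=a_j^\top w/2$. Replace $(1+u_jv)e^{-byu_j}$ by $e^{-byv}\{1+u_j(v-by)\}$. The ratio is $1+O(|by|v^2+b^2y^2)$, so the cost is $O(b^2\chi^2+b^4)$.
3. Now $w$ has conditional mean $y\theta'$, where $\theta'=\theta-ba_j/2$. Recenter $w$. The mean of $u_j$ acquires the extra term $y(a_j^\top\theta'/2-b)$. Its coefficient is $O_{\mathbb P}(b/\sqrt s+b\chi)=o_{\mathbb P}(n^{-1/2})$, so we drop it.

The result is the null construction with two changes. The vector $\zeta$ has conditional mean $y(\theta+\theta')$, and $\zeta'_l$ has conditional mean $ya_l^\top\theta'$ for $l\ne j$.

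Suppose that no other row shares two columns with row $j$. The likelihood ratio is then the product, over the neighbors $k$ of $j$, of
$$\exp\{(\theta_k+\theta_k')\zeta_k^\top y-(\theta_k+\theta'_k)^2\|y\|^2/2\}\prod_{l\ne j}\prod_{i\le n}(1+\zeta'_{il}y_ia_{lk}\theta'_k).$$
Define $1+\xi_{k,a_{jk}}$ as the average of this factor over the mark of $k$.

With high probability, uniformly in $k$ and the sign, the logarithm of the factor is $O(1)$ if $k$ is marked. If $k$ is unmarked, it is $O(b\rho/\tau)=O(\varepsilon)$. Thus $|\xi|\le C\varepsilon$. Given $y$ and the other rows, the $\xi$'s are centered, and each depends on $O(D^2)$ others. So (S.1) holds with probability tending to one. The sharing of two columns has probability $O(qD^4/d^2)=o(1)$, both under the prior and under the resulting $P_1$.

We apply Section S.2 to row $j$, conditioning on the other rows and on all values of $(y,\zeta,\zeta')$.

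### S.4.2 Episodes

Write $\psi_{ij}$ for $\psi_j$ at time $i$. If configuration $a'$ is in force in row $j$ at that time, put
$$U_{ij}=u_{ij}/\{1+u_{ij}\psi_{ij}(a')\}.$$
Then $|U_{ij}|\le4$. For every function $\phi$,
$$\mathbb E\{U_{ij}\phi(u_{ij})\mid\text{past},w_i\}=\{\phi(1)-\phi(-1)\}/2,\tag{S.4}$$
whatever $a'$ is.

Consider an episode starting at time $\sigma$, and let $Q$ run the chain with $r$ alone. The one-step likelihood ratio of $r+h$ relative to $Q$ is $1+X_i(h)$, where
$$X_i(h)=U_{ij}\{\psi_{ij}(r+h)-\psi_{ij}(r)\}.$$
We have $|X_i|\le2$, and $X_i(h)=U_{ij}h^\top w_i/2$ apart from clipping.

We truncate likelihood ratios, an idea going back to Raz (2017). Let $\mathbb E_t$ denote $Q$-expectation given $V_t$ and given that the episode has not ended before $t$. Set $c_\sigma=1$ and
$$\hat c_t(h)=\mathbb E_t[c_{t-1}(h)\{1+X_t(h)\}],\quad c_t=\hat c_t\wedge2,\quad G_{t',t}(h)=\mathbb E_t\sum_{t'<i\le t}c_{i-1}(h)X_i(h).$$

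Let $\nu$ be the equal mixture of $\mu^*$ and its $\alpha$-thinning. It is spread. The episode ends at $t$ if $t=n$, or if
$$\nu(\mathcal H)>\delta,\qquad\mathcal H=\{h:G_{t',t}(h)>1/2\},\tag{S.5}$$
under either of two rules:

- **Short rule.** Here $t'$ is the larger of $\sigma$ and the last multiple of $W$ before $t$.
- **Long rule.** Here $t$ is a multiple of $W$, and $t'=\sigma$.

**Lemma S.4.** *These episodes are $Cn^{-5}$-blind, and $I(h;O^h\mid\text{record})\le C$.*

*Fix $t$ and a rule, and let $I$ indicate that the episode ends at $t$ by that rule. Run the episode with $r+g$, where $g$ follows the $\alpha$-thinning of $\mu^*$. Then*
$$\mathbb EI\le\mathbb E\Big[I\sum_{t'<i\le t}U_{ij}\,\mathbb E_{h\sim\nu(\cdot\mid\mathcal H)}\{c_{i-1}(h)h\}^\top w_i\Big]+Cn^{-4}.\tag{S.6}$$

*Proof.* Run the chain with $r+h$. At each time when the episode continues, *kill* the run with probability $1-c_t/\hat c_t$. The surviving law of $V_t$ then has density $c_t(h)\le2$ relative to $Q$.

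Induction and the Markov property give $\hat c_t\le1+G_{\sigma,t}$. For $t'$ as in the short rule, $G_{\sigma,t}=\mathbb E_tG_{\sigma,t'}+G_{t',t}$. Since $|G|\le4n$ and (S.5) has not occurred, each step kills $\nu$-average mass at most $8n\delta$. Under either component of $\nu$, the total killed mass is at most $16n^2\delta$.

*Information.* The surviving law of the outcome has density at most 6 relative to $Q$. The variable $h$ takes at most $e^{nL}$ values. Conditioning on whether the run is killed bounds the information by $C+Cn^3L\delta$.

*Blindness.* In hybrid $l$, use $r+h$ through step $l$ or until killing, and use $r+g$ afterwards. Consecutive hybrids differ by a $Q$-expectation of
$$f(h)c_{l-1}(h)\{X_l(h)-X_l(g)\}$$
times a bounded function that does not depend on $h$. Given $g$ and $V_{l-1}$, the mean of $f(h)c_{l-1}(h)(h-g)$ has entries $O(\vartheta\rho)$. Its inner product with the fresh Gaussian $w_l$ has mean modulus $O(\vartheta\rho\sqrt d)$, which is negligible. Adding the killed mass proves (S.2).

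*Transfer.* By (S.5),
$$\mathbb E_QI\le2\,\mathbb E_Q\Big[I\sum_i\mathbb E_{\nu(\cdot\mid\mathcal H)}c_{i-1}(h)X_i(h)\Big].$$
To transfer this inequality, let hybrid $l$ use $r+g$ through step $l$ or until killing, and use $r$ afterwards. Consider the $i$th summand with the test configuration $h$ fixed.

Changing step $l=i$ has no effect, by (S.4). For $l\ne i$, the summand is a bounded function of $g$ and the past, times a function of $V_{l-1}$ and the later data bounded by $C/\delta$. The surviving law of $(g,V_{l-1})$ is at most twice the product of the law of $g$ and the $Q$-law of $V_{l-1}$. The preceding argument therefore bounds the change by $O(\vartheta\rho\sqrt d/\delta)$. The same holds for $I$ itself.

The normalized sum is bounded by $4n$, so killing contributes $O(n^3\delta)$. Substituting $X_i=U_{ij}h^\top w_i/2$ proves (S.6). ∎

### S.4.3 Counting the episodes

**Lemma S.5.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^Q$ have coordinates that are independent, centered and 1-sub-Gaussian given the past. For $y\in\mathcal Y$ and $o\in\mathcal O$, both finite sets, let $S_l(y,o)=\sum_i\phi_i(l,y,o)\xi_{il}$, with predictable coefficients satisfying $\sum_i\phi_i^2\le1$. If $Q|\mathcal O|\le e^x$, then*
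$$Z=\max_y\sum_l\max_o\{S_l(y,o)-x\}_+\quad\text{satisfies}\quad\mathbb Ee^Z\le6|\mathcal Y|.$$

*Proof.* For fixed $y$, bound the exponential by $\prod_l(1+\sum_oe^{S_l(y,o)-x})$ and expand the product. Its mean is at most $(1+|\mathcal O|e^{1/2-x})^Q\le6$. ∎

**Lemma S.6.** *Averaged over $j$ and $A$, the expected number of episodes is at most $C(1+n\rho^4L^{10}M/q)$.*

*Proof.* By Proposition S.2(c), we may construct the records of all rows along one actual run under the null. Include $A$ and these records in the filtration. Fix $t$ and a rule, and let $I_j$ indicate that an episode of row $j$ ends at $t$ by that rule.

**Step 1: centering and splitting.** Take independent uniform variables $\varpi=(\varpi_k,\varpi'_k)_{k\le d}$, shared by all rows. Generate $h\sim\nu$ sequentially by $h_k=\phi_k(h_{<k},\varpi_k)$. Since $\nu$ is spread, we can take $\phi_k=0$ unless its last argument is at most $2\vartheta$.

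Put $h'_k=\phi_k(h_{<k},\varpi'_k)$ and $\Delta=h-h'$. Then $\Delta$ is supported on
$$K=\{k:\varpi_k\wedge\varpi_k'\le2\vartheta\}.$$
This set contains each $k$ independently with probability $\vartheta'\le4\vartheta$, and $\mathbb E|K|\le n$.

Write $\mathbb E^j$ for expectation over $\varpi$ given that row $j$'s $h$ lies in its set $\mathcal H$. Define
$$B_{ij}=I_j1\{t'<i\le t\}\,\mathbb E^j[c_{i-1}(h)\Delta],\qquad F_j=\sum_iU_{ij}B_{ij}^\top w_i .$$

The vector $\mathbb E(h'\mid h)$ is determined at the start of the episode and has entries at most $\vartheta\rho$ in modulus. Replacing $h$ by $\Delta$ in (S.6) therefore has negligible cost. Summing (S.6) over episodes, and including the error from Proposition S.2(c), gives
$$\mathbb EI_j\le\mathbb EF_j+Cn^{-2}.\tag{S.7}$$

Call $k$ *heavy* for $j$ if $\mathbb P^j(k\in K)\ge4\vartheta'$, and let $\mathcal K_j$ be the set of heavy columns. The entropy inequality gives
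$$4\vartheta'|\mathcal K_j|\le\mathbb E^j|K\cap\mathcal K_j|\le\log(1/\delta)+(e-1)\vartheta'|\mathcal K_j| .$$
Hence
$$\mathbb E^j|K\cap\mathcal K_j|\le2L,\qquad\mathbb P_\varpi(|K\cap\mathcal K_j|>L^2)\le e^{L-L^2}.\tag{S.8}$$
Split $B_{ij}$ and $F_j$ into heavy and light parts, with superscripts ${\rm hv}$ and ${\rm lt}$.

Let $\mathcal V$ consist of $V_t$ and the starting times of the current episodes of all rows. It takes at most $e^{M'}$ values, where $M'=2ML$. For each fixed value of $\mathcal V$, the vectors $B_{ij}^{\rm hv}$ and $B_{ij}^{\rm lt}$ are predictable. Here we set them to zero if the specified episode does not exist or has already ended.

**Step 2: the heavy part.** Let $v_j=((B_{ij}^{\rm hv})^\top w_i)_i$. For a unit vector $y$, put $S_k(h,y)=\sum_{t'<i\le t}y_ic_{i-1}(h)w_{ik}$. By (S.8),
$$y^\top v_j\le16\rho L^2I_j+\frac{2\rho}\delta\,\mathbb E_\varpi\sum_{k\in K}(|S_k(h,y)|-4L)_+ .$$

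The last expectation equals $\vartheta'\,\mathbb E\sum_{k\le d}(|S_k(h^{(k)},y)|-4L)_+$, where $h^{(k)}$ has the law of $h$ given $k\in K$. Apply Lemma S.5 to the $d$ columns, with $y$ in a $1/2$-net, and sum over the possible $(\sigma,t')$. We obtain
$$\|v_j\|\le C\rho L^2I_j+r_j,\tag{S.9}$$
where $r_j$ has $L^2$ norm $O(n^3\vartheta/\delta)$, which is negligible.

For the short rule, $|F_j^{\rm hv}|\le4\sqrt W\|v_j\|\le I_j/4+4\sqrt W r_j$.

For the long rule, the $U_{ij}$ are independent and centered given the past and $w_i$. Hoeffding's lemma and a maximum over the values of $\mathcal V$ give, for every $\lambda>0$,
$$\mathbb E\sum_j\big(\lambda F_j^{\rm hv}-8\lambda^2\|v_j\|^2\big)\le M'.$$
Take $\lambda=c/(\rho^2L^4)$ and use (S.9). For either rule we get
$$\mathbb E\sum_jF_j^{\rm hv}\le\frac14\mathbb E\sum_jI_j+C\rho^2L^4M'\,1\{\text{long rule}\}+qn^{-2}.\tag{S.10}$$

**Step 3: the light part.** Partition the rows into groups of size between $n^{13}$ and $2n^{13}$. Fix a group $J_0$, and let
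$$\Gamma^2=\sum_i\Big\|\sum_{j\in J_0}U_{ij}B_{ij}^{\rm lt}\Big\|^2.$$

The entries of $B_{ij}$ are $O(\vartheta/\delta)$. So the columns adjacent to $J_0$ in $A$ contribute negligibly to $\sum_{J_0}F_j^{\rm lt}$. The other coordinates of $w_i$ are standard Gaussian given the past and $(U_{ij})_{j\in J_0}$. A Gaussian martingale bound, with a union bound over $\mathcal V$ and over dyadic ranges of $\Gamma$, yields
$$\mathbb E\sum_{J_0}F_j^{\rm lt}\le C\sqrt{M'}\,\mathbb E\Gamma+1.\tag{S.11}$$

To bound $\Gamma$, take $y\in\mathbb R^{n\times d}$ with unit Frobenius norm and columns $y^k$. Put $x_j=\sum_{k\notin\mathcal K_j}\Delta_ky^k$, using row $j$'s $\Delta$. Then
$$\Gamma=\sup_y\sum_{J_0}I_j\,\mathbb E^j\sum_{t'<i\le t}U_{ij}c_{i-1}(h)x_{ji}.$$

For fixed $\varpi$, apply Lemma S.5 to the rows in $J_0$, with variables $U_{ij}/4$, coefficients $c_{i-1}(h)x_{ji}/(2\|x_j\|)$ and threshold $L^4$. Let $\mathcal Y$ be a $p^{-1}$-net of the unit sphere of $\mathbb R^{n\times K}$. Let $\mathcal O$ list the choices of $(\sigma,t')$ and of at most $L^2$ excluded columns of $K$.

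Whenever $|K\cap\mathcal K_j|\le L^2$, the inner sum is then at most
$$8L^4\|x_j\|+C\rho\sqrt{n|K|}\,\|y^K\|\,(Z_j+L^4/p).\tag{S.12}$$
Here $y^K$ is the restriction of $y$ to $K$, and $\sum_jZ_j\le Z(\varpi)$ uniformly in $y$. The variable $Z(\varpi)$ has $L^2$ norm at most $CnL(1+|K|)$.

For the first term of (S.12), condition on the unordered pairs $\{\varpi_k,\varpi_k'\}$. The $\Delta_k$ are then martingale differences bounded by $2\rho1\{k\in K\}$. Pinelis (1994) shows that a Hilbert-space martingale with increments bounded by $b_k$ exceeds $L(\sum b_k^2)^{1/2}$ in norm with probability at most $2e^{-L^2/2}$. Outside an event of this probability,
$$\|x_j\|\le2\rho L\Big(\sum_{k\in K\setminus\mathcal K_j}\|y^k\|^2\Big)^{1/2}.$$
By the definition of light columns, the $\mathbb E^j$-mean of the right side is at most $4\rho L\sqrt{\vartheta'}$.

For the second term of (S.12), use $\mathbb E^j\le\delta^{-1}\mathbb E_\varpi$, the identity $\mathbb E_\varpi\|y^K\|^2=\vartheta'$, and Cauchy–Schwarz. Its sum over $J_0$, maximized over $y$, has mean at most $C\rho\sqrt\vartheta\,n^{11}$.

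The exceptional events here and in (S.8) have probability smaller than every power of $1/p$. Therefore
$$\mathbb E\Gamma\le C\rho\sqrt\vartheta\Big(L^5\,\mathbb E\sum_{J_0}I_j+n^{11}\Big).$$

Since $M'\rho^2\vartheta\lesssim mL\chi\le L^{-11}$, summing (S.11) over the groups gives
$$\mathbb E\sum_jF_j^{\rm lt}\le\frac14\mathbb E\sum_jI_j+Cqn^{-2}.\tag{S.13}$$

**Step 4: summation.** Combining (S.7), (S.10) and (S.13),
$$\mathbb E\sum_jI_j\le C\rho^2L^4M'\,1\{\text{long rule}\}+Cqn^{-2}.$$
The long rule is checked at most $n/W$ times and the short rule at most $n$ times. This proves the lemma. ∎

### S.4.4 Completion of the proof

By Proposition S.2(a) and Lemmas S.4 and S.6, some row $j$ satisfies $\mathbb EN\le C(1+n\rho^4L^{10}mp/q)$. Both $\varepsilon$ and $\rho$ are at most $(mRL)^{C}/s$. Hence, for an absolute constant $C'$,
$$\alpha\varepsilon^2\,\mathbb EN\le(mRL)^{C'}\Big(\frac1{s^2}+\frac{np}{s^6q}\Big).$$
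This tends to zero when $C_0$ is large. Proposition S.2(b), averaged over the conditioned variables, shows that the probability of $\mathcal E$ drops by only $o(1)$ under alternative $j$. The algorithm is therefore not $R$-accurate. ∎

## References

- Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves. *Bernoulli* 4.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*; arXiv:1803.01420.
- Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable lasso without batch-number constraints. arXiv:2606.11738.
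- Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Göös, M., Pitassi, T. and Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.
- Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.
- Han, R., Luo, L., Lin, Y. and Huang, J. (2024a). Online inference with debiased stochastic gradient descent. *Biometrika* 111.
- Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024b). Adaptive debiased lasso in high-dimensional generalized linear models with streaming data. arXiv:2405.18284.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.
- Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA* 114.
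- Luo, L., Han, R., Lin, Y. and Huang, J. (2023). Online inference in high-dimensional generalized linear models with streaming data. *Electron. J. Statist.* 17.
- Pensia, A., Gupta, D., Verchand, K., Sharan, V. and Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Raz, R. (2017). A time-space lower bound for a large class of learning problems. *FOCS*.
- Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *COLT*.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA* 6.
- van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.
- Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.
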